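# Efficient Profile Matching in $\mathcal{EL}$: Non-Elementarily Small Weights Suffice and, under a Circuit Hardness Assumption, Are Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching measure weights the concepts of a knowledge base and scores a given profile by the share of the requested weight that it covers. We ask whether the weights can be chosen so that every concept counts and the best match can still be found in polynomial time. We answer this for the description logic $\mathcal{EL}$ over a fixed finite signature with at least two concept names and one role. There are positive weights for which any two matching values can be compared exactly in polynomial time, but they are smaller than the inverse of every fixed tower of exponentials. Our main result shows that this cannot be avoided if SAT needs superpolynomial circuits at all large input lengths. Under this assumption, every positive weighting that lets the better of two candidates be selected efficiently gives some concepts a weight that is non-elementarily small in their size. This remains true if the selected candidate may miss polynomially more weight than the other. If SAT needs circuits of size $2^{n^{\Omega(1)}}$ at all large lengths, and profiles are given as concepts, the best tower height for concepts of size $s$ lies between $\Omega(\log s/\log\log s)$ and $O(\log s)$. Already if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no positive weighting lets the matching values be computed as fractions in polynomial time.

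## 1. Introduction

Martinez Gil, Paoletti, Rácz, Sali and Schewe [13] proposed a theory for matching profiles, such as those of applicants and job offers, against the background of a knowledge base. A profile is represented by the filter of all concepts that it satisfies, and each concept has a weight. A given filter $\mathcal F$ matches a requested filter $\mathcal G$ to the degree $w(\mathcal F\cap\mathcal G)/w(\mathcal G)$. A top-$k$ query asks for the given profiles with the highest values.

The reason for using a description logic is that roles link properties together. Having worked on a web project in Java is more than having worked on a web project and on a Java project. In [13] such distinctions enter through concepts of the form $C\sqcap\exists r.C'$. The lattice is then taken to be finite, and queries are answered from pre-computed matching values. However, the concepts generated in this way are those of $\mathcal{EL}$, and there are infinitely many. Whenever one is left out, some profile that misses a requirement is reported as a perfect match.

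So one would like to weight all concepts and compute with the profiles directly. Hardness for a particular weighting would not rule this out, as the weights are ours to choose. The question is whether *any* choice makes matching both accurate and efficient.

### 1.1. Our Contribution

We first show that such a choice exists. For a suitable positive weighting, matching values of profiles in arbitrary finite structures can be compared exactly in polynomial time (Theorem 3.4). A concept of size $s$ then has an inverse weight bounded by a tower of exponentials of height $O(s)$. For profiles that are given as concepts, height $O(\log s)$ suffices.

Our main result is a converse for all weightings, computable or not (Theorem 5.3). It needs two concept names and one role. Assume that SAT requires superpolynomial circuits at all large lengths. If the better of two candidates can be selected in polynomial time, even approximately, then the largest inverse weight of a concept of size at most $s$ eventually exceeds every fixed tower in $s$. This excludes all weights that decay polynomially, exponentially or doubly exponentially with size. If SAT requires circuits of size $2^{n^{\Omega(1)}}$ at all large lengths, the tower has height $\Omega(\log s/\log\log s)$. Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no weighting permits the distance from a perfect match to be computed as a fraction in polynomial time, even within a polynomial factor (Corollary 5.4).

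The difficulty is that nothing is known about the weights of large concepts. A reduction can arrange that a candidate misses a small concept if a formula is satisfiable, and only larger concepts otherwise. But the larger concepts may be just as heavy. We use this failure as an inductive step: either the reduction solves SAT, or certain families of larger concepts are heavy too. A random rearrangement turns these families into the starting point of the next reduction. Running the process on $d$ levels of a tree shows that the total weight exceeds the weight of a small concept by a $d$-fold exponential factor.

### 1.2. Related Work

Filter-based matching goes back to Popov and Jebelean [14], who count concepts. We take the weighted definitions from [13] and use none of the theorems there. Kriegel [9] showed that the $\mathcal{EL}$ lattice is distributive and graded, derived a metric from its rank function, and proved that ranks grow non-elementarily. This does not force small concepts to be light, since weights exponential in the size are summable. The obstruction found here is computational. Other similarity measures for concepts and queries use structural recursion or edit distances [6, 7, 10]. Our lower bound does not concern them.

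The closest complexity result we know is due to Martens and Groote [12]. Finding a Hennessy–Milner formula of least size that distinguishes two states is NP-hard, while finding one of least depth is tractable. Our first weighting exploits the same tractability of depth. Our lower bound replaces the fixed criterion "size" by an arbitrary weighting. We are not aware of an earlier bound of this kind. In form it resembles the conditional non-elementary bounds of Frick and Grohe [15] for model checking.

Several tools are borrowed. Trees and products for $\mathcal{EL}$ come from Baader, Küsters and Molitor [3]. Lemma 4.1 generalises the construction of frontiers and upper neighbours [5, 9]. Lemma 4.2 combines the PCP theorem [2] with self-composition of monotone formulae, as in [1]. Lemma 5.1 uses Ko's tournament argument [8]. The rank in Lemma 3.3 is the Strahler number [4].

### 1.3. Organisation of the Article

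Section 2 fixes the setting. Section 3 constructs the efficient matching measures. Section 4 develops trees with which the concepts missed by a candidate can be prescribed, and Section 5 uses them for the lower bounds. Section 6 closes with open questions.

## 2. Profiles and Matching Measures

This section restates the theory of [13] for the lattice of all $\mathcal{EL}$ concepts. Logarithms are binary. We write $\exp_0(x)=x$, $\exp_{h+1}(x)=2^{\exp_h(x)}$ and $\operatorname{tow}(h)=\exp_h(1)$.

### 2.1. Concepts and Filters

Fix a finite signature $\Sigma$ that contains concept names $A,B$ and a role $r$. Concepts are built from $\top$ and the concept names by conjunction and existential restriction.

We view a concept as a finite rooted tree, with sets of names on the nodes and roles on the edges. Its size $|C|$ is the number of nodes. A *branch* is the subtree at a child of the root. We say that $C$ *subsumes* $E$ if $E\sqsubseteq C$. By [3] this holds iff the root label of $C$ is contained in that of $E$, and every branch of $C$ subsumes a branch of $E$ with the same role.

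Let $\mathcal L$ be the lattice of concepts up to equivalence. It has finitely many elements of each depth. A *filter* is a non-empty upward closed subset of $\mathcal L$.

**Definition 2.1.** A *profile* is a non-empty set $P$ of individuals in a finite structure. Its filter $\mathcal F(P)$ consists of the concepts that hold at some element of $P$. A concept $F$ is regarded as the profile consisting of the root of its tree. Its filter is the set $\langle F\rangle$ of its subsumers.

General $\mathcal{EL}$ knowledge bases are covered. From a TBox and an ABox one can compute in polynomial time a finite structure in which each individual satisfies exactly the concepts entailed for it [11].

### 2.2. Weights, Gaps and Selectors

**Definition 2.2.** A *weighting* is a function $w:\mathcal L\to(0,1]$ with sum 1, extended additively to sets. Its *matching measure* and its *spread* are
$$\mu(\mathcal F,\mathcal G)=\frac{w(\mathcal F\cap\mathcal G)}{w(\mathcal G)},\qquad R_w(s)=\max_{|C|\le s}\frac1{w(C)} .$$
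For concepts $F,G$ put $\operatorname{gap}(F,G)=w(\langle G\rangle\setminus\langle F\rangle)$.

For a fixed request, a better match is the same as a smaller gap.

**Example 2.1.** Let $G=\exists\text{project}.(\text{Java}\sqcap\text{Web})$ and $F=\exists\text{project}.\text{Java}\sqcap\exists\text{project}.\text{Web}$. Then $\langle G\rangle\setminus\langle F\rangle=\{G\}$. If $G$ had weight zero, $F$ would be a perfect match. The same happens for any $G\ne\top$ and the profile formed by its strict subsumers. This is why all weights must be positive.

For the lower bounds we ask very little of a matching system.

**Definition 2.3.** An *$a$-selector* for $w$ consists, for each $N\ge2$, of a Boolean circuit of size at most $N^a$. Given concepts $G,F_1,F_2$ of size at most $N$, it outputs $i\in\{1,2\}$ with
$$\operatorname{gap}(F_i,G)\le N^a\operatorname{gap}(F_{3-i},G).$$
A *selector* is an $a$-selector for some constant $a\ge1$.

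Any polynomial-time algorithm for top-1 queries yields a selector.

Let $\operatorname{sat}(n)$ be the least size of a circuit deciding SAT on $n$-bit inputs. We use an encoding that permits padding, so that $\operatorname{sat}$ is non-decreasing, and we count malformed inputs as unsatisfiable. We consider three hypotheses of increasing strength.

- **(H1)** $\operatorname{sat}$ is not polynomially bounded, that is, $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
- **(H2)** For every $k$ we have $\operatorname{sat}(n)>n^k$ for all large $n$.
- **(H3)** For some $\eta>0$ we have $\operatorname{sat}(n)\ge2^{n^\eta}$ for all large $n$.

For instance, (H2) holds if there are one-way functions secure against polynomial-size circuits.

## 3. Efficient Matching with Small Weights

We enumerate $\mathcal L$ so that the first concept on which two filters differ is easy to find. Rapidly decreasing weights then let such concepts decide all comparisons.

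### 3.1. Enumerating the Concepts

An *atom* is a concept name or an existential restriction. Let $\operatorname{at}(C)$ be the set of atoms subsuming $C$. These are no deeper than $C$, and their conjunction is $C$.

We define a linear order $\lhd$ on $\mathcal L$ by induction on depth. Among atoms, the names come first, in a fixed order. Existential restrictions are ordered by their role and then by $\lhd$ on the concept under the quantifier. For distinct concepts, $C\lhd E$ holds iff the first atom of $\operatorname{at}(C)\mathbin\triangle\operatorname{at}(E)$ lies in $\operatorname{at}(C)$. In particular, a concept precedes its strict subsumers.

**Lemma 3.1.** *Subsumption and $\lhd$ can be decided in polynomial time, also for concepts given as acyclic graphs with shared subtrees.*

*Proof.* Treat all pairs of nodes in order of the larger depth of their two concepts. For subsumption use its recursive description. Each atom subsuming a concept subsumes one of its top-level conjuncts, and that conjunct comes no later. So the first atom of $\operatorname{at}(C)\mathbin\triangle\operatorname{at}(E)$ is the first top-level conjunct of either concept that does not subsume the other. It can be found from the answers for pairs of smaller depth. ∎

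We consider two classes of inputs: all profiles, and profiles that are sets of roots in a forest. In both classes unions and intersections of filters can be formed in polynomial time, by disjoint unions and direct products of structures.

**Definition 3.1.** A *stratification* for a class of inputs is a chain of finite sets $\{\top\}=\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$ with union $\mathcal L$ and the following properties.

1. For an input filter $\mathcal X$ one can compute *generators* in $\mathcal X\cap\mathcal L_t$ such that each member of $\mathcal X\cap\mathcal L_t$ subsumes one of them. They are output as acyclic graphs, in time polynomial in $t$ and the input size.
2. Distinct input filters differ within $\mathcal L_t$ for some $t$ polynomial in the input size.

A stratification gives an enumeration $C_0=\top,C_1,C_2,\dots$ of $\mathcal L$. Concepts are sorted by the first $\mathcal L_t$ containing them, and then by $\lhd$.

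**Lemma 3.2.** *For input filters $\mathcal X,\mathcal Y$ one can in polynomial time test equality and otherwise find the first concept of $\mathcal X\mathbin\triangle\mathcal Y$. The positions of concepts found in this way can be compared in polynomial time.*

*Proof.* The filters differ within $\mathcal L_t$ iff a generator of one is missing from the other. So we can find the least such $t$, if there is one. Suppose that the first concept $C$ of the difference lies in $\mathcal X\setminus\mathcal Y$. It subsumes a generator $E$ of $\mathcal X\cap\mathcal L_t$, and $E\notin\mathcal Y$ because $\mathcal Y$ is a filter. As $E$ comes no later than $C$, they are equal. Hence it suffices to compare generators by Lemma 3.1. Positions are compared by $t$ and then by $\lhd$. ∎

**Lemma 3.3.** *Both classes of inputs have a stratification with $|\mathcal L_t|\le\operatorname{tow}(O(t))$. For all profiles it satisfies $C\in\mathcal L_{|C|}$. For forests it satisfies $C\in\mathcal L_{\lfloor\log|C|\rfloor+1}$.*

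*Proof.* For all profiles, let $\mathcal L_t$ with $t\ge1$ consist of the concepts of depth less than $t$. Then $|\mathcal L_{t+1}|\le2^{|\Sigma||\mathcal L_t|}$. The generators are the unravellings of the individuals of the profile to depth $t-1$.

Write $x\le_t y$ if the unravelling of $x$ holds at $y$. These relations decrease with $t$, and each determines the next. On $n$ individuals they are therefore constant from $t=n^2+1$ on. Moreover, $\mathcal F(P)\cap\mathcal L_t\subseteq\mathcal F(P')$ holds iff every $x\in P$ has some $y\in P'$ with $x\le_t y$. This gives property 2.

For forests, give a leaf *rank* 1. An inner node gets the largest rank of its children, increased by one if it occurs at least twice. A tree of rank $\rho$ has at least $2^{\rho-1}$ leaves. A tree has rank at most $\rho$ iff it consists of a path from the root with subtrees of rank less than $\rho$ attached. Let $\mathcal L_t$ consist of the concepts with a tree of rank at most $t$ and depth less than $2^t$. Then $C\in\mathcal L_{\lfloor\log|C|\rfloor+1}$. Applied to the input trees, this also gives property 2.

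Let $m_\rho$ count the concepts having a tree of depth less than $2^t$ and rank at most $\rho$, with $m_0=0$. Describing the path node by node gives
$$\log m_\rho\le2|\Sigma|\,2^t(m_{\rho-1}+1).$$
Hence $|\mathcal L_t|=m_t\le\operatorname{tow}(O(t))$.

To find generators, cut the input at depth $2^t-1$. For each node $v$ put $Z_0(v)=\emptyset$. The set $Z_\rho(v)$ has one tree for each node $x$ of the subtree at $v$. It consists of the labelled path from $v$ to $x$. At each node $y$ of this path we attach all members of $Z_{\rho-1}(u)$ for all children $u$ of $y$, using the role of the edge to $u$.

These trees have rank at most $\rho$ and depth less than $2^t$, and they hold at $v$. By induction on $\rho$, every tree of rank at most $\rho$ that holds at $v$ subsumes one of them: take the image of its path. So the sets $Z_t(v)$ for the roots $v$ are generators. With sharing, they need one node for each triple $(y,x,\rho)$. ∎

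### 3.2. Comparing Matching Values

**Theorem 3.4.**

1. *There is a weighting with $R_w(s)\le\operatorname{tow}(O(s))$ for which $\mu(\mathcal F_1,\mathcal G_1)$ and $\mu(\mathcal F_2,\mathcal G_2)$ can be compared exactly in polynomial time, for the filters of any four profiles.*
2. *There is a weighting with $R_w(s)\le\operatorname{tow}(O(\log s))$ for which the same holds when the profiles are concepts.*

*In particular, top-$k$ queries on these inputs take polynomial time, both for a fixed requested and for a fixed given profile.*

*Proof.* Take the enumeration given by Lemma 3.3. Put $v_0=1$ and $v_{k+1}=v_k^2/8$, and let $w(C_k)$ be proportional to $v(C_k)=v_k$. We have $\sum_{l>k}v_l\le v_k/7$. For $C\in\mathcal L_t$ we get $1/w(C)\le8^{2^{|\mathcal L_t|}}$, which gives the bounds on the spread.

Put $\mathcal I_i=\mathcal F_i\cap\mathcal G_i$ and $\mathcal J_i=\mathcal G_i\setminus\mathcal F_i$, with $x_i=v(\mathcal I_i)$ and $y_i=v(\mathcal J_i)$. The difference of the two matching values has the sign of
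$$x_1y_2-x_2y_1=(x_1-x_2)y_2+x_2(y_2-y_1).\tag{1}$$
Let $C_p$, $C_k$, $C_q$ be the first concepts of $\mathcal I_1\mathbin\triangle\mathcal I_2$, of $\mathcal J_2=\mathcal G_2\mathbin\triangle\mathcal I_2$, and of $\mathcal J_1\mathbin\triangle\mathcal J_2$. Lemma 3.2 finds all three, since
$$\mathcal J_1\mathbin\triangle\mathcal J_2=\big((\mathcal G_1\cup\mathcal I_2)\mathbin\triangle(\mathcal G_2\cup\mathcal I_1)\big)\cup\big((\mathcal G_1\cap\mathcal I_2)\mathbin\triangle(\mathcal G_2\cap\mathcal I_1)\big).$$
They determine the signs of both summands in (1). If one of the three sets is empty, a summand vanishes and we are done.

Otherwise the absolute values of the summands are $v_pv_k$ and $v_q$, up to factors between $6/7$ and $64/49$. As all filters contain $\top$, we have $p,k\ge1$. If $q>\max(p,k)$, then $v_q\le v_pv_k/8$ and the first summand decides. Otherwise $v_pv_k\le v_q/8$ and the second decides. ∎

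Weights supplied by an expert can be retained. Let $u$ give non-negative rational weights to finitely many concepts, and normalise $u+\varepsilon w$ for a small $\varepsilon>0$. For any fixed request this weighting ranks candidates first by $u$ and breaks ties by $w$, still in polynomial time.

## 4. Gaps Defined by Guarded Trees

For the lower bounds we need pairs $F,G$ whose gap is the weight of a prescribed family of concepts. We describe such families by conditions at the nodes of $G$. From now on all trees use only $A$, $B$ and $r$.

### 4.1. Guarded Trees

**Definition 4.1.** A *guarded tree* is a tree $T$ in which each node has at most one name and has a *guard*. A guard is a set of *clauses*, each a non-empty set of children of the node. A set of children *satisfies* the guard if it meets every clause.

Write $T_v$ for the subtree at $v$. A tree $C$ *fills* $v$ if

1. $C$ subsumes $T_v$ and its root has the same label as $v$, and
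2. the set $X_v(C)$ of children of $v$ that are filled by some branch of $C$ satisfies the guard of $v$.

A node *overlaps* a tree $U$ if some tree that fills the node subsumes $U$. We call $T$ *separated* if no node overlaps the subtree at one of its siblings.

Any upward closed condition that holds for the set of all children can be written as a guard. Fix one tree for each element of $\mathcal L$, and let $W(T)$ be the total weight of the concepts whose tree fills the root of $T$. Three facts follow from the definition by induction or directly.

- **(G1)** $T_v$ fills $v$.
- **(G2)** Weakening guards preserves filling and overlapping, and does not decrease $W$.
- **(G3)** If $v$ overlaps $U$, then the children of $v$ that overlap some branch of $U$ satisfy the guard of $v$.

**Lemma 4.1.** *Let $T$ be separated. Let its root be unlabelled and have a single child, which forms its only clause. Let $\kappa$ bound the product, along any path from the root, of the numbers $\max(1,\text{number of clauses})$. Then one can compute, in time polynomial in $\kappa|T|$, a concept $F(T)$ of size at most $2\kappa|T|^2$ with*
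$$\operatorname{gap}(F(T),T)=W(T)\ge w(T).$$

*Proof.* Define sets $\Phi_v$ of trees from the leaves upwards.

- If $v$ has a name, $\Phi_v$ contains $T_v$ with the root label erased.
- For each clause $Q$ of $v$, it contains a tree $E_Q$ with the root label of $v$. Its branches are the trees $T_u$ for the children $u\notin Q$, and all members of $\Phi_u$ for $u\in Q$.

All members of $\Phi_v$ subsume $T_v$. We claim, by induction, that a subsumer $C$ of $T_v$ fills $v$ iff it subsumes no member of $\Phi_v$.

Suppose that $C$ does not fill $v$. If it lacks the name of $v$, it subsumes the erased tree. Otherwise some clause $Q$ is disjoint from $X_v(C)$. Each branch of $C$ subsumes some $T_u$. If $u\in Q$, the branch does not fill $u$, so it subsumes a member of $\Phi_u$. Hence $C$ subsumes $E_Q$.

Suppose that $C$ fills $v$. Then it does not subsume the erased tree. For a clause $Q$, take $u\in Q$ and a branch $C'$ filling $u$. By induction $C'$ subsumes no member of $\Phi_u$. By separation it does not subsume $T_{u'}$ for any sibling $u'$, and therefore no member of $\Phi_{u'}$ either. So $C$ does not subsume $E_Q$. This proves the claim.

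At the root, $\Phi$ has a single member $F(T)$. The claim gives $\operatorname{gap}(F(T),T)=W(T)$, and by (G1) the concept $T$ contributes to this gap. If $v$ has $k$ clauses, the total size $\sigma_v$ of $\Phi_v$ satisfies $\sigma_v\le|T_v|+k(|T_v|+\sum_u\sigma_u)$. By induction $|F(T)|\le2\kappa\sum_v|T_v|\le2\kappa|T|^2$. ∎

### 4.2. A Covering Problem

The guards used in the reduction come from hypergraphs. A *cover* is a set of vertices meeting every edge.

**Lemma 4.2.** *There are constants $q$, $\delta\in(0,1]$ and a power of two $\Delta\ge32$ with the following property. Let $j$ be large, $b=2^j$ and $n_j=\lfloor2^{\delta j}\rfloor$. From a formula $\varphi$ of length $n_j$ one can compute, in time polynomial in $b$, a hypergraph $H_\varphi$ on $\Delta b$ vertices with non-empty edges of size at most $q$, such that:*

1. *every cover has size at least $b/2$;*
2. *if $\varphi$ is satisfiable, there is a cover of size $b$;*
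3. *otherwise every cover has size at least $32b$.*

*Proof.* The PCP theorem [2] gives $\varepsilon>0$ and a polynomial-time reduction to formulae with three literals per clause. It preserves satisfiability, and in the unsatisfiable case at most $(1-\varepsilon)m$ of the $m$ clauses can be satisfied. Form a triangle for each clause and join contradictory literals. This graph has $3m$ vertices. Its least cover has size $2m$ in the first case and at least $(2+\varepsilon)m$ in the second.

For hypergraphs $H,H'$ define $H\circ H'$ on the product of the vertex sets. Its edges are the sets $\bigcup_{x\in e}\{x\}\times e'_x$, where $e$ is an edge of $H$ and each $e'_x$ is an edge of $H'$. A set covers $H\circ H'$ iff the vertices $x$ whose fibres cover $H'$ form a cover of $H$. So least cover sizes multiply.

Take the $k$-th power of the graph, for a constant $k$ with $(1+\varepsilon/2)^k\ge128$. Its edges have size $q=2^k$. Its least cover has size $t=(2m)^k$ or at least $128t$. For small $\delta$ we have $2t\le b$. Take $\lfloor b/(2t)\rfloor\ge b/(4t)$ disjoint copies, and add $b/2$ new vertices as singleton edges. This uses at most $((3/2)^k+1)b/2$ vertices. Choose $\Delta$ large enough and add isolated vertices. A cover smaller than $b$ can be enlarged to size $b$. ∎

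### 4.3. Random Guarded Trees

Let $c$ be a large constant, which will depend only on the parameter $a$ of a selector. Constants in $O$-terms may depend on $a$, but not on $c$, $d$, $j$ or $w$. Fix $d\ge1$ and integers
$$c\log(2d)\le j_0<j_1<\dots<j_d,\qquad j_{p+1}\le2^{j_p/2}.\tag{2}$$
Put $b_j=2^j$ and $M_j=\Delta^{d(j+1)}$. Let $z_j$ be the least power of two with $2^{z_j}\ge M_j^2$. For large $c$, condition (2) gives
$$M_j^4\le2^{\,2^{j_p}-1}\qquad\text{for }j_p\le j\le j_{p+1}.\tag{3}$$
In particular $4\le z_j\le4\log M_j\le b_j$ for $j_0\le j\le j_d$. Also $z_{j+1}\le2z_j$.

**Definition 4.2.** A node is *at stage $j$* if it is unlabelled and has $\Delta^j$ children, divided into $b_j$ *blocks*, each consisting of $z_j$ *cells*, with all cells of equal size. A set of children *occupies* a block if it meets at least half of its cells. The *standard guard* demands that every block be occupied.

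The standard guard has at most $b_j2^{z_j}$ clauses, namely the unions of $z_j/2+1$ cells of one block.

All our trees have the following shape. The root is as in Lemma 4.1, and its child has *level* $d$. For $i\ge1$, the children of a node of level $i$ have level $i-1$. A node of level 0 is the top of a path with $2^{j_0}-1$ nodes, each labelled $A$ or $B$. Each node of the path except the last has its child as its only clause.

The proof will run in phases $p=0,\dots,d-1$. In phase $p$ the levels above $p$ are *active*. The subtrees at level $p$ are drawn independently from a distribution $\mathcal D_p$ on separated guarded trees. In these, level $i$ is at stage $j_i$ with the standard guard, for $1\le i\le p$. We shall maintain the following property.

> **(Q$_p$)** For each $U$ in the support of $\mathcal D_p$, the root of a random tree from $\mathcal D_p$ overlaps $U$ with probability at most $2^{1-2^{j_p}}$.

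Let $\mathcal D_0$ be uniform on the labelled paths. The top of such a path overlaps another only if all labels agree, so (Q$_0$) holds.

**Lemma 4.3.** *Assume (Q$_p$), and let $j_p\le j\le j_{p+1}$. Consider a random tree of phase $p$ in which, on each active level, all nodes have the same guard and the same number of children, at most $\Delta^{j+1}$. Suppose that only sets of at least $b_j$ children satisfy these guards. Then:*

1. *a node of an active level overlaps any fixed possible subtree of that level with probability at most $2^{-b_j}$;*
2. *the tree is separated with probability at least $1-1/M_j$.*

*Proof.* Write $M=M_j$ and $b=b_j$. Let $\pi_i$ be the largest overlap probability on level $i$. By (Q$_p$) and (3) we have $\pi_p\le M^{-4}$.

Suppose $\pi_{i-1}\le M^{-4}$, and fix a possible subtree $U$ of level $i$. The children of a random node of level $i$ overlap some branch of $U$ independently, each with probability at most $M\pi_{i-1}$. By (G3) an overlap needs at least $b$ such children. So
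$$\pi_i\le M^b(M\pi_{i-1})^b\le2^{-b}\le M^{-4}.$$
Each level has at most $M$ nodes, so the levels from $p$ upwards have at most $dM^2$ ordered pairs of siblings. Below level $p$ separation holds already. It thus fails with probability at most $dM^{-2}\le1/M$. ∎

## 5. Lower Bounds for All Weightings

In Sections 5.1 and 5.2, let $w$ have an $a$-selector and keep the notation of Section 4.3. We show that $W$ cannot fall quickly when stages are raised, although it must be very small in the end.

### 5.1. Raising One Level

**Lemma 5.1.** *Assume (Q$_p$), $j_p\le j<j_{p+1}$ and $\operatorname{sat}(n_j)>2^{cd^2j}$. Let $T$ be a random tree of phase $p$ with standard guards, in which each active level is at stage $j$ or $j+1$. Let $T'$ be the random tree obtained when one active level $i$ is raised from stage $j$ to $j+1$. Then there is $L_j=2^{O(d^2j)}$ such that for all $\theta>0$*
$$\Pr[W(T')\ge\theta/L_j]\ \ge\ \Pr[W(T)\ge\theta]-4/M_j .$$

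*Proof.* Write $b,z,M,n$ for $b_j,z_j,M_j,n_j$. Let $S$ be the random tree defined like $T$, except that each node of level $i$ has $\Delta b$ blocks, of the same form as at stage $j$. Such a node has $\Delta^{j+1}$ children. Identify its blocks with the vertices in Lemma 4.2. We use three kinds of guards on level $i$:

- in $S^-$, at least $b$ children are required;
- in $S^+$, at least $16bz$ children are required;
- in $S^\varphi$, the occupied blocks must cover $H_\varphi$.

*Step 1: formulae as gaps.* A clause of $S^\varphi$ arises from an edge of $H_\varphi$ by choosing $z/2+1$ cells in each of its blocks and taking the union. So all guards of $S^\varphi$ have $M^{O(1)}$ clauses. At most $d$ nodes on a path have more than one clause, and $|S|\le M^3$. Hence Lemma 4.1 applies with $\kappa=M^{O(d)}$, and the resulting sizes are bounded by some $N=2^{O(d^2j)}$. Put $L_j=2N^a$.

Every cover has at least $b/2$ vertices, so the guard of $S^\varphi$ implies that of $S^-$. If $S^-$ is separated, then by (G2) so is every $S^\varphi$, and
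$$\operatorname{gap}(F(S^\varphi),S)=W(S^\varphi)\quad\text{for all }\varphi.\tag{4}$$
By Lemma 4.3, $S^-$ is separated with probability at least $1-1/M$.

If $\varphi$ is unsatisfiable, its guard requires at least $32b\cdot z/2$ children. Thus
$$W(S^\varphi)\le W(S^+).\tag{5}$$

If $\varphi$ is satisfiable, fix a cover $Y$ of size $b$. At each node of level $i$, delete the blocks outside $Y$ and use the standard guard. The result is distributed like $T$. By induction from the leaves, any tree that fills one of its nodes fills the same node in $S^\varphi$. Thus
$$\Pr[W(S^\varphi)\ge\theta]\ge\Pr[W(T)\ge\theta].\tag{6}$$

*Step 2: rearranging the children.* At each node of level $i$ in $S$, permute the children uniformly at random and impose the standard guard of stage $j+1$. The subtrees at these children are independent and identically distributed. So the result is distributed like $T'$, and we call it $T'$.

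Fix an outcome of $S$ and a tree $C$ that fills the root of $S^+$. Assign $C$ to the root. Whenever $C_v$ has been assigned to $v$, assign to each $u\in X_v(C_v)$ a branch $C_u$ of $C_v$ that fills $u$. At every node $v$ of level $i$ reached in this way, $|X_v(C_v)|\ge16bz$. If all these sets satisfy the new guard, then $C$ fills the root of $T'$, by induction upwards.

A failure means that one such set misses half of the cells of some new block. These cells hold a fraction $1/(4b)$ of the children of the node. There are at most $M$ new blocks in all, and at most $2^{2z}$ choices of cells in each. So a failure has probability at most
$$M\,2^{2z}\Big(1-\frac1{4b}\Big)^{16bz}\le M\,(4e^{-4})^z\le M2^{-z}\le\frac1M .$$
By Markov's inequality, more than half of the weight $W(S^+)$ is lost with probability at most $2/M$. Therefore
$$\Pr[W(T')\ge\theta/L_j]\ge\Pr[W(S^+)\ge\theta/N^a]-2/M.\tag{7}$$

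*Step 3: a circuit for SAT.* Suppose that the lemma fails for $\theta$. By (7),
$$\Pr[W(S^+)\ge\theta/N^a]<\Pr[W(T)\ge\theta]-2/M.$$
Call an outcome of $S$ *sound* if $S^-$ is separated and $W(S^+)<\theta/N^a$. Call it *good for $\varphi$* if it is sound and $W(S^\varphi)\ge\theta$. By (6), for each satisfiable $\varphi$ an outcome is good with probability at least $1/M$.

Sample $M(n+1)$ outcomes. A given satisfiable formula has no good one among them with probability at most $e^{-n-1}$, and there are at most $2^n$ formulae. So there is a list of at most $M(n+1)$ sound outcomes that contains a good one for every satisfiable formula of length $n$.

Fix $S$ in the list. For distinct formulae $\varphi,\psi$ run the selector on the request $S$ and the candidates $F(S^\varphi),F(S^\psi)$, presented in the lexicographic order of the formulae. Say that the formula whose candidate is *not* selected beats the other. If $S$ is good for $\varphi$ and $\psi$ is unsatisfiable, then by (4) and (5) the gap for $\varphi$ exceeds $N^a$ times that for $\psi$. So $\varphi$ beats $\psi$.

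Let $\Gamma_S$ be the set of formulae for which $S$ is good. By (5) they are all satisfiable. In any non-empty set of formulae, some member is beaten by at least half of the others. Starting from $\Gamma_S$, repeatedly choose such a member and remove it together with those that beat it. The chosen members form a set $\Lambda_S$ of size at most $n+1$. Every member of $\Gamma_S$ lies in $\Lambda_S$ or beats a member of it. An unsatisfiable formula does neither.

Hence a formula is satisfiable iff, for some $S$ in the list, it lies in $\Lambda_S$ or beats a member of $\Lambda_S$. Wiring in the list and the sets $\Lambda_S$ gives a circuit of size $M(n+1)^2N^{O(1)}=2^{O(d^2j)}$. For large $c$ this contradicts the assumption. ∎

### 5.2. A Small Concept of Low Weight

**Lemma 5.2.** *Let $j_0,\dots,j_d$ satisfy (2), and suppose that $\operatorname{sat}(n_j)>2^{cd^2j}$ for $j_0\le j<j_d$. Then there are concepts $F,G$ with $|G|\le2^{cdj_0}$, $|F|\le2^{cd^2j_0}$ and*
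$$w(G)\le\operatorname{gap}(F,G)\le2^{-2^{j_d-1}}.$$

*Proof.* Start with the random tree of phase 0 in which all levels are at stage $j_0$, with standard guards. Among its separated outcomes choose $G$ with the least value $\theta=W(G)$, and put $F=F(G)$. Lemma 4.1 gives the size bounds and $w(G)\le\operatorname{gap}(F,G)=\theta$. By Lemma 4.3 the random tree satisfies $W\ge\theta$ with probability at least $1-1/M_{j_0}$.

At the start of phase $p$ all active levels are at stage $j_p$. For $j=j_p,\dots,j_{p+1}-1$ in turn, raise them one at a time from stage $j$ to $j+1$. By Lemma 5.1 each step divides the threshold for $W$ by $L_j$ and costs probability at most $4/M_j$.

At the end of the phase, let $\mathcal D_{p+1}$ be the distribution of a subtree of level $p+1$, conditioned on being separated. By Lemma 4.3 this condition has probability at least $1/2$, and part 1 of that lemma then gives (Q$_{p+1}$). The first tree of the next phase is the present tree conditioned on all these subtrees being separated. This conditioning costs probability at most $1/M_{j_{p+1}}$.

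The total probability lost is at most $\sum_{j\ge j_0}(4d+1)/M_j\le1/2$. There are at most $dj_d$ steps. So the final tree $T^*$, a root above a single sample from $\mathcal D_d$, satisfies
$$\mathbb E\,W(T^*)\ge\theta\,2^{-O(d^3j_d^2)}.$$

On the other hand, suppose that a tree $C$ fills the root of $T^*$ for some sample $U$. Then all branches of $C$ subsume $U$. If $C$ also fills the root for a sample $U'$, one of its branches fills the root of $U'$, which therefore overlaps $U$. By (Q$_d$), every fixed $C$ fills the root of $T^*$ with probability at most $2^{1-2^{j_d}}$. As the weights sum to 1,
$$\mathbb E\,W(T^*)\le2^{1-2^{j_d}}.$$
Together these give $\log\theta\le-2^{j_d}+O(d^3j_d^2)$. For large $c$ this is at most $-2^{j_d-1}$, by (2). ∎

### 5.3. The Main Result

**Theorem 5.3.** *Let $w$ be a weighting that has a selector. In particular, $w$ may be any weighting for which top-1 queries on concepts can be answered in polynomial time.*

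1. *Under (H1), $\log R_w(s)$ is not bounded by a polynomial in $s$.*
2. *Under (H2), for every $h$ we have $R_w(s)\ge\exp_h(s)$ for all large $s$.*
3. *Under (H3), $R_w(s)\ge\operatorname{tow}(\Omega(\log s/\log\log s))$.*

*Proof.* (1) Suppose $R_w(s)\le2^{s^k}$ for $s\ge2$. Take $d=1$ and $j_1=Kj_0$ with an integer $K\ge ck+1$. For large $j_0$ condition (2) holds. The conclusion of Lemma 5.2 is false, because $2^{j_1-1}>2^{ckj_0}$. So some $j$ with $j_0\le j<Kj_0$ has $\operatorname{sat}(n_j)\le2^{cj}$. By monotonicity, $\operatorname{sat}(n_{j_0})\le2^{cKj_0}$ for all large $j_0$, which contradicts (H1).

For the other parts put $j_{p+1}=\lfloor2^{j_p/2}\rfloor$. Then $j_{p+1}/4\ge2^{j_p/4}$, so $j_d\ge\exp_d(j_0/4)$. Whenever Lemma 5.2 applies, it gives
$$R_w(2^{cdj_0})\ge\exp_d(j_0/4).\tag{8}$$

(2) Take $d=h+2$ and $j_0=\lfloor\log s/(cd)\rfloor$. For large $s$ the lemma applies by (H2), and $\exp_2(j_0/4)\ge s$. Now (8) gives the claim.

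(3) Take $j_0=\lceil c'\log(2d)\rceil$. For a large constant $c'$ we have $n_j^\eta>cd^2j$ for all $j\ge j_0$, so the lemma applies for every $d$. By (8), $R_w(2^{O(d\log 2d)})\ge\operatorname{tow}(d)$, and the claim follows since $R_w$ is non-decreasing. ∎

Theorem 3.4 compares matching values without ever writing them down. This is unavoidable.

**Corollary 5.4.** *Assume (H1), and let $w$ be any weighting. No polynomial-time algorithm computes from concepts $F,G$ a fraction, with numerator and denominator in binary, that is within a polynomial factor of $1-\mu(\langle F\rangle,\langle G\rangle)$. In particular, none computes the matching value exactly as such a fraction.*

*Proof.* We have $\operatorname{gap}(F,G)=(1-\mu)\,w(\langle G\rangle)$, so comparing outputs gives a selector. A non-zero output of polynomial length cannot be smaller than the inverse of an exponential, and $w(\langle G\rangle)\ge w(\top)$. Hence there is a $k$ such that every non-zero gap between concepts of size at most $s$, for $s\ge2$, is at least $2^{-s^k}$. For $d=1$, Lemma 5.2 bounds the sizes of both $F$ and $G$ by $2^{cj_0}$. The proof of Theorem 5.3(1) therefore applies with the gap in place of $w(G)$. ∎

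We note two further consequences of the proofs.

First, the constant $c$ depends only on $a$, and Lemma 5.2 involves only concepts of depth less than $2^{j_0}+d$. So the lemma also holds for every weighting of the finite lattice of these concepts that has an $a$-selector.

Second, Theorem 5.3 remains true if the weights are placed on any set of connected unary conjunctive queries over $\Sigma$ that includes the $\mathcal{EL}$ concepts. This covers inverse roles. Suppose that such a query holds at the root of a tree over $A,B,r$. Repeatedly identifying variables with a common $r$-successor turns it into a concept that holds at the roots of the same trees. Move its weight to that concept, discard the remaining queries and normalise. This preserves selectors on these trees and does not decrease the weight of any concept over $A,B,r$.

## 6. Conclusions

Exact top-$k$ matching over all $\mathcal{EL}$ concepts is possible in polynomial time, and weights for finitely many concepts can be prescribed up to tie-breaking. Under (H2), however, every efficient choice has non-elementarily small weights. Under (H1), no choice lets the matching values be computed as fractions in polynomial time. The lower bounds do not exclude approximating matching values with a small additive error, nor ignoring all but finitely many concepts, as in [13].

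Three questions remain open. Under (H3), the best tower height for profiles given as concepts is determined up to a factor $\log\log s$, which we could not remove. For profiles in arbitrary finite structures, we only know that it lies between $\Omega(\log s/\log\log s)$ and $O(s)$. Finally, our lower bound does not cover languages with disjunction or negation, where a single concept can separate many unrelated profiles, so that the counting in Lemma 5.2 fails.

## References

[1] M. Alekhnovich, S. Buss, S. Moran, T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, J. Symb. Log. 66 (2001) 171–191.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[3] F. Baader, R. Küsters, R. Molitor, Computing least common subsumers in description logics with existential restrictions, in: Proc. IJCAI, 1999.

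[4] J. Esparza, M. Luttenberger, M. Schlund, A brief history of Strahler numbers, in: Proc. LATA, 2014.

[5] B. ten Cate, V. Dalmau, Conjunctive queries: unique characterizations and exact learnability, in: Proc. ICDT, 2021. arXiv:2008.06824.

[6] B. ten Cate, P. Kolaitis, C. Lutz, Query repairs, in: Proc. ICDT, 2025. arXiv:2501.11162.

[7] F. Distel, J. Atif, I. Bloch, Concept dissimilarity based on tree edit distances and morphological dilations, in: Proc. ECAI, 2014.

[8] K.-I. Ko, On self-reducibility and weak P-selectivity, J. Comput. Syst. Sci. 26 (1983) 209–221.

[9] F. Kriegel, The distributive, graded lattice of $\mathcal{EL}$ concept descriptions and its neighborhood relation (extended version), arXiv:1901.05919. See also: Navigating the $\mathcal{EL}$ subsumption hierarchy, in: Proc. DL, 2021.

[10] K. Lehmann, A.-Y. Turhan, A framework for semantic-based similarity measures for $\mathcal{ELH}$-concepts, in: Proc. JELIA, 2012.

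[11] C. Lutz, F. Wolter, Deciding inseparability and conservative extensions in the description logic $\mathcal{EL}$, J. Symb. Comput. 45 (2010) 194–228.

[12] J. Martens, J. F. Groote, Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable, arXiv:2307.05265, 2023.

[13] J. Martinez Gil, A. L. Paoletti, G. Rácz, A. Sali, K.-D. Schewe, Accurate and efficient profile matching in knowledge bases, arXiv:1706.06944, 2017.

[14] N. Popov, T. Jebelean, Semantic matching for job search engines: a logical approach, Technical Report, RISC, Johannes Kepler University Linz, 2013.

[15] M. Frick, M. Grohe, The complexity of first-order and monadic second-order logic revisited, Ann. Pure Appl. Log. 130 (2004) 3–31.
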